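\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\ind}{\mathbb{I}}

\title{\bf Terminal Net Worths in Blockchain Clearing:\\ A Short Proof and an Exact Uniqueness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
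In this paper, we revisit the existence and uniqueness theorem of Amini, Bichuch and Feinstein for the terminal net worths of banks that clear through a blockchain. As in their theorem, block capacity does not bind and every bank can afford its collateral. We give a short, self-contained proof that greatest and least clearing solutions exist and that all solutions yield the same equities, which are the limits of the on-chain cash accounts. The uniqueness claim, as stated in their arXiv paper, is false: it fails for two banks with strictly positive cash. We replace it by a necessary and sufficient condition. The solution is unique unless, at the least solution, some group of defaulting banks has only zero-fee debts left unpaid, all of them owed within the group. The uniqueness argument is a single chain of two inequalities and uses no result on Eisenberg--Noe systems.
\end{abstract}

\section{Introduction}\label{sec:intro}

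What a bank can pay depends on what it is paid, so clearing a network of debts is a fixed point problem. In the blockchain mechanism of Amini, Bichuch and Feinstein~\cite{ABF}, creditors attach fees to their claims and miners process the highest fees first. The fees thus set the seniority of the claims, and they also take cash out of the system. The main mathematical result of that work, \cite[Lemma~4.5]{ABF}, asserts existence and uniqueness of the resulting net worths.\footnote{All references to~\cite{ABF} are to the arXiv version dated January 11, 2022. We have not consulted the journal version.} In this paper, we give a short argument that proves existence and decides exactly when uniqueness holds.

Section~\ref{sec:lit} reviews earlier proofs, Section~\ref{sec:motivation} recalls the statement in question, and Section~\ref{sec:contrib} lists our results. The model is set out in Section~\ref{sec:setting}. Section~\ref{sec:main} contains the main proof and the counterexample. Section~\ref{sec:implications} derives explicit conditions for uniqueness and identifies the limit of the blockchain. We conclude in Section~\ref{sec:conclusion}.

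\subsection{Literature Review}\label{sec:lit}

For pro-rata repayment, Eisenberg and Noe~\cite{EN} obtain extremal solutions from Tarski's theorem, show by conservation of cash that equities are unique, and deduce uniqueness of payments in regular networks. Their argument is streamlined in~\cite{KME}. A different proof, for networks in which cash reaches every bank, is given in~\cite{Sta}; it rests on concavity of the clearing map, which is lost once fees are present. Exact conditions for uniqueness under pro-rata repayment are due to Massai, Como and Fagnani~\cite{MCF}, who use the spectral theory of nonnegative matrices, and to Calafiore, Fracastoro and Proskurnikov~\cite{CFP}. In particular, our description of the greatest solution is the analogue, with fees, of~\cite[Lemma~1]{CFP}.

Seniority is studied in~\cite{Els}. For general bankruptcy rules, uniqueness of equities is proved in~\cite{GRB}, and sufficient conditions for uniqueness of payments are given in~\cite{CH24}. The latter work stresses that priority rules fall outside these conditions and are prone to multiplicity. Our counterexample is an instance of that phenomenon. In a discrete model, \cite{CH18} shows that decentralized clearing processes converge to the least solution.

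The devices we use come from this literature. Monotone iteration is standard (see, e.g., \cite[Proposition~1]{MCF}), and the conservation principle is that of~\cite{EN}. Summing the clearing equations over a group of banks underlies the generic uniqueness results of~\cite{AOT,DPY}. The observation that two solutions can differ only at the zero fee level is already in~\cite{ABF}.

\subsection{Motivation}\label{sec:motivation}

In the notation of Section~\ref{sec:setting}, \cite[Lemma~4.5]{ABF} makes two claims. The first is that the clearing equation has a greatest and a least solution. The second is that they coincide whenever
\begin{equation}\label{eq:printed}
x_i+\mu(1-f_R)\sum_{j}L_{ji}\ge 0\qquad\text{for every bank } i.
\end{equation}
The only proof known to us for this model is the original one. After applying Tarski's theorem, it computes the total equity of the system case by case, compares the fees paid under the two extremal solutions, builds an auxiliary pro-rata network, and applies the uniqueness theorem of~\cite{EN} to that network.

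Condition~\eqref{eq:printed} holds in every system, and Example~\ref{ex:counter} shows that the second claim fails even if the inequality is made strict. That claim therefore cannot be proved as written. What can be asked for is a simple proof that covers every system in which its conclusion is true.

\subsection{Primary contributions}\label{sec:contrib}

We work under the standing hypotheses of~\cite[Lemma~4.5]{ABF}, recalled in Assumption~\ref{ass:main}, and allow discrete, continuous or mixed bids.
\begin{enumerate}
\item We prove the existence claim in full and give a \emph{necessary and sufficient condition for uniqueness} (Theorem~\ref{thm:main}). The simplification has two parts. Recording the fraction paid at each fee level removes the case distinctions from the clearing equation. Summing that equation only over the banks at which two solutions differ then does the work of the equity computation, the fee comparison, the auxiliary network and the appeal to~\cite{EN}, all in one display.
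\item We deduce \emph{explicit sufficient conditions} for uniqueness, including a corrected form of~\eqref{eq:printed} and the case of continuous bids (Corollary~\ref{cor:explicit}).
\item We observe that the iteration used for existence is the blockchain itself. Hence the \emph{cash accounts converge to the clearing equities} whether or not the net worths are unique (Proposition~\ref{prop:limit}). This is the conclusion of~\cite[Proposition~4.7]{ABF}, whose original proof relies on uniqueness.
\end{enumerate}

\section{Overview of Financial Setting}\label{sec:setting}

There are $n$ banks, indexed by $[n]=\{1,\dots,n\}$. Bank $j$ holds cash $x_j\ge0$ and owes $L_{ji}\ge0$ to bank $i$, with $L_{jj}=0$. A fraction $\mu\in[0,1]$ of each debt is settled from collateral at a fee $f_R\in[0,1]$. This leaves bank $i$ with cash and unsecured debt
\[
V_i^0:=x_i+\mu\sum_j\bigl[(1-f_R)L_{ji}-L_{ij}\bigr],\qquad \ell_i:=(1-\mu)\sum_jL_{ij}.
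\]

\begin{assumption}\label{ass:main}
Throughout, $V_i^0\ge0$ for all $i$, and a block has room for at least $|\{(i,j):L_{ij}>0\}|$ transactions.
\end{assumption}

The \emph{bid} of bank $i$ on its claim against $j$ is a nonnegative Borel measure $b_{ji}$ on $[0,1]$ of mass $(1-\mu)L_{ji}$. When a unit bid at fee level $f$ is paid, the miner receives $f$ and bank $i$ receives $1-f$. We write $B_j:=\sum_ib_{ji}$, a measure of mass $\ell_j$. Integrals are over $f\in[0,1]$ unless marked otherwise, $k^\pm:=\max\{\pm k,0\}$, and vectors are compared coordinatewise.

A bank pays its bids in decreasing order of fee, and pro rata within a fee level. If bank $j$ has net worth $k\ge-\ell_j$, its threshold fee is
\[
\varphi=\varphi_j(k):=\inf\bigl\{f\in[0,1]: B_j((f,1])\le k+\ell_j\bigr\},
\]
and bank $i$ receives from it
\begin{equation}\label{eq:R}
R_{ji}(k):=\begin{cases}
\displaystyle\int(1-f)\,db_{ji}, & k\ge0,\\[8pt]
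\displaystyle\int_{(\varphi,1]}(1-f)\,db_{ji}+(1-\varphi)\frac{b_{ji}(\{\varphi\})}{B_j(\{\varphi\})}\Bigl(k+\ell_j-B_j((\varphi,1])\Bigr), & k<0,
\end{cases}
\end{equation}
where the last term is zero if $B_j(\{\varphi\})=0$. A \emph{clearing solution} is a vector of net worths $\bK\ge-\bl$ such that
\begin{equation}\label{eq:K}
K_i=\Phi_i(\bK):=V_i^0-\ell_i+\sum_jR_{ji}(K_j)\qquad\text{for all } i\in[n].
\end{equation}
These are equations (4)--(6) of~\cite{ABF}, with the bids written as measures. The bound $\bK\ge-\bl$ says only that the sets defining the threshold fees are nonempty.

\section{Default Contagion with Miner Fees}\label{sec:main}

\subsection{Paid Fractions}

We first rewrite~\eqref{eq:R} in terms of the fraction $\theta_j^k(f)$ of its bids at fee level $f$ that bank $j$ pays when its net worth is $k$. Let $a:=\ell_j-k^-$ be the total that it pays, and let $\varphi=\varphi_j(k)$. Then
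\[
B_j((\varphi,1])\le a\le B_j([\varphi,1]).
\]
Indeed, if $k\ge0$ then $\varphi=0$ and $a=\ell_j$. If $k<0$, the left inequality follows from right-continuity of $f\mapsto B_j((f,1])$; the right one follows by letting $f\uparrow\varphi$ when $\varphi>0$, and from $a\le\ell_j$ when $\varphi=0$. We may thus define
\begin{equation}\label{eq:theta}
\theta_j^k:=\ind_{(\varphi,1]}+c\,\ind_{\{\varphi\}},\qquad c:=\frac{a-B_j((\varphi,1])}{B_j(\{\varphi\})}\in[0,1],
\end{equation}
with $c:=1$ if $B_j(\{\varphi\})=0$.

\begin{lemma}\label{lem:theta}
For each $f$, the fraction $\theta_j^k(f)$ is nondecreasing in $k\ge-\ell_j$. Moreover,
\begin{equation}\label{eq:identities}
\int\theta_j^k\,dB_j=\ell_j-k^-,\qquad R_{ji}(k)=\int(1-f)\,\theta_j^k\,db_{ji}.
\end{equation}
\end{lemma}
\begin{proof}
When $k$ increases, either $\varphi$ decreases, or $\varphi$ is unchanged and $c$ does not decrease. Both identities follow by substituting~\eqref{eq:theta}, noting that $\theta_j^k\equiv1$ for $k\ge0$.
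\end{proof}

\subsection{Terminal Net Worths}

Let $z_{ji}:=b_{ji}(\{0\})$ and $z_j:=\sum_iz_{ji}$ denote the debts that carry no fee. Call a nonempty set $S\subseteq[n]$ \emph{closed} if $z_j>0$ and $z_{ji}=0$ for all $j\in S$ and $i\notin S$. Call it \emph{gridlocked} at $\bK$ if it is closed and
\[
-z_j\le K_j<0\qquad\text{for all } j\in S.
\]
In words, every member of $S$ is in default, and its unpaid debts carry no fee and are owed within $S$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, the following hold.
\begin{enumerate}
\item There are a greatest clearing solution $\bK^\uparrow$ and a least clearing solution $\bK^\downarrow$.
\item All clearing solutions have the same equities $\bK^+$ and make the same payments at positive fee levels.
\item A clearing solution $\bK$ differs from $\bK^\uparrow$ if and only if some set is gridlocked at $\bK$. In particular, the clearing solution is unique if and only if no set is gridlocked at $\bK^\downarrow$.
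\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Existence.} By Lemma~\ref{lem:theta}, for $k\le k'$,
\[
0\le R_{ji}(k')-R_{ji}(k)\le\int(\theta_j^{k'}-\theta_j^k)\,dB_j\le k'-k.
\]
So $\Phi$ is nondecreasing and continuous. Its values lie between $-\bl$ and $\Phi(\mathbf 0)$, since $V_i^0\ge0$ and $0\le R_{ji}\le R_{ji}(0)$. The iterates of $\Phi$ from $-\bl$ therefore increase to a solution $\bK^\downarrow$, and those from $\Phi(\mathbf 0)$ decrease to a solution $\bK^\uparrow$. By induction, every solution lies between the two sequences. This proves~(i).

\smallskip
\emph{Comparison with the greatest solution.} Let $\bK\ne\bK^\uparrow$ be a solution, and put
\[
S:=\{j:K_j<K_j^\uparrow\},\qquad w_j:=\theta_j^{K_j^\uparrow}-\theta_j^{K_j}\ge0.
\]
Since $w_j=0$ for $j\notin S$, equations~\eqref{eq:K} and~\eqref{eq:identities} give
\begin{equation}\label{eq:chain}
\begin{aligned}
\sum_{i\in S}(K_i^\uparrow-K_i)
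&=\sum_{j\in S}\sum_{i\in S}\int(1-f)\,w_j\,db_{ji}\\
&\le\sum_{j\in S}\int w_j\,dB_j
=\sum_{j\in S}\bigl(K_j^--(K_j^\uparrow)^-\bigr)
\le\sum_{j\in S}(K_j^\uparrow-K_j).
\end{aligned}
\end{equation}
The two ends agree, so both inequalities are equalities for each $j\in S$.

Fix $j\in S$. The second inequality discards $(K_j^\uparrow)^+-K_j^+$. Hence $K_j^+=(K_j^\uparrow)^+$, which forces $K_j<K_j^\uparrow\le0$. The first inequality discards $\int f w_j\,db_{ji}$ for $i\in S$ and $\int w_j\,db_{ji}$ for $i\notin S$. Hence
\begin{equation}\label{eq:tight}
w_j=0\quad B_j\text{-a.e.\ on }(0,1],\qquad\text{and}\qquad w_j(0)\,z_{ji}=0\quad\text{for } i\notin S.
\end{equation}
This proves (ii).

Next, $w_j(0)z_j=\int w_j\,dB_j=K_j^\uparrow-K_j>0$, so $S$ is closed by~\eqref{eq:tight}. As $w_j(0)>0$, the function $\theta_j^{K_j^\uparrow}$ is positive at $0$, and so it equals $1$ on $(0,1]$ by~\eqref{eq:theta}. By~\eqref{eq:tight}, $\theta_j^{K_j}=1$ holds $B_j$-a.e.\ on $(0,1]$ as well. Thus $K_j^-=\int(1-\theta_j^{K_j})\,dB_j\le z_j$, and $S$ is gridlocked at $\bK$.

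\smallskip
\emph{The converse.} Let $S$ be any set that is gridlocked at a solution $\bK$. For $j\in S$ and $k\in[-z_j,0]$ the threshold fee is zero, so~\eqref{eq:R} reads
\begin{equation}\label{eq:linear}
R_{ji}(k)=R_{ji}(0)+k\,z_{ji}/z_j.
\end{equation}
The matrix $Q=(z_{ji}/z_j)_{j,i\in S}$ is stochastic, so $Q^\top\bd=\bd$ for some nonzero $\bd\ge0$.\footnote{As $1$ is an eigenvalue of $Q$, there is a real $\bv\ne0$ with $Q^\top\bv=\bv$. Then $|\bv|\le Q^\top|\bv|$, and the two sides have the same sum of coordinates. Take $\bd=|\bv|$.} Extend $\bd$ by zero outside $S$, and scale it so that $K_j+d_j\le0$ on $S$. By~\eqref{eq:linear} and closedness, $\Phi(\bK+\bd)=\Phi(\bK)+\bd=\bK+\bd$. So $\bK$ is not the greatest solution.
\end{proof}

We end this section by showing that gridlock can occur even though every bank has cash.

\begin{example}\label{ex:counter}
Take two banks with no collateral ($\mu=0$) and
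\[
x_1=x_2=1,\qquad L_{12}=L_{21}=3,\qquad b_{12}=b_{21}=2\delta_{1/2}+\delta_0,
\]
where $\delta_f$ is the unit mass at $f$. With room for two transactions per block, Assumption~\ref{ass:main} holds, and~\eqref{eq:printed} holds strictly. For $k\in[-1,0]$ the threshold fee is zero, and~\eqref{eq:R} gives
\[
R_{12}(k)=R_{21}(k)=\tfrac12\cdot2+(k+3-2)=2+k.
\]
Thus $\Phi_i(k,k)=1-3+(2+k)=k$, and $(k,k)$ is a clearing solution for every $k\in[-1,0]$.

The proof in~\cite{ABF} breaks down at its last step. The endowments of its auxiliary network include what a bank receives on positive-fee bids, but do not deduct what it pays on them. Here that gives an endowment of $1+1=2$, whereas the cash left for the zero-fee debts is $1+1-2=0$.
\end{example}

\section{Implications for Blockchain Clearing}\label{sec:implications}

\subsection{Explicit Conditions for Uniqueness}

Gridlock can often be ruled out without computing a solution. For $S\subseteq[n]$, let
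\[
\sigma(S):=\sum_{i\in S}(V_i^0-\ell_i)+\sum_{i,j\in S}\int(1-f)\,db_{ji}.
\]
This is the combined net worth of $S$ when its internal claims are paid in full and its other unsecured claims are written off.

\begin{corollary}\label{cor:explicit}
Under Assumption~\ref{ass:main}, the clearing solution is unique if $\sigma(S)>0$ for every closed set $S$. In particular, it is unique in each of the following cases:
\begin{enumerate}
\item no bid has an atom at the zero fee level, as when all bids are continuous;
\item $x_i+\mu(1-f_R)\sum_jL_{ji}>\sum_j\bigl[\mu L_{ij}+b_{ij}((0,1])\bigr]$ for every bank $i$.
\end{enumerate}
Moreover, for any system satisfying Assumption~\ref{ass:main}, the system with the same bids and cash $\bx+s\mathbf 1$ has a unique clearing solution for all but finitely many $s\ge0$.
\end{corollary}
\begin{proof}
If uniqueness fails, some $S$ is gridlocked at $\bK^\downarrow$. Sum~\eqref{eq:K} over $i\in S$ and use~\eqref{eq:linear}. The term $\sum_{i\in S}K_i^\downarrow$ cancels, leaving
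\begin{equation}\label{eq:balance}
\sigma(S)+\sum_{i\in S}\sum_{j\notin S}R_{ji}(K_j^\downarrow)=0.
\end{equation}
Hence $\sigma(S)\le0$, which proves the first claim. In case (i) there is no closed set. In case (ii), every closed $S$ has $\sigma(S)\ge\sum_{i\in S}(V_i^0-\ell_i+z_i)>0$.

Finally, $\Phi$ is nondecreasing in $s$, and hence so are its iterates from $-\bl$ and their limit $\bK^\downarrow$. For each of the finitely many closed sets, the left side of~\eqref{eq:balance} is thus strictly increasing in $s$ and vanishes at most once.
\end{proof}

\begin{remark}
Suppose that $\mu=0$ and that all bids carry zero fee. A closed set $S$ then has $\sigma(S)=\sum_{i\in S}x_i$ and contains every bank reachable from it along debts. So the solution is unique if every bank has positive cash or can reach a bank that does. This is the uniqueness theorem of~\cite{EN}, which is an input to the proof in~\cite{ABF} and a consequence of the proof above.
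\end{remark}

\subsection{Limiting Cash Accounts}

When capacity does not bind, the blockchain of~\cite[Algorithm~4.3]{ABF} evolves as follows. In block $t\ge1$, bank $j$ pays the smaller of its cash $V_j^{t-1}$ and its outstanding debt, highest fees first and pro rata within a fee level. The creditors receive these payments, net of fees, and can spend them from the next block on.\footnote{In step (iv)(c) of that algorithm, we read the payment at the threshold level as a gross amount, capped by the bids outstanding there. The fee is deducted once, when the cash accounts are updated.}

\begin{proposition}\label{prop:limit}
Under Assumption~\ref{ass:main}, $\bV^t\to\bK^+$ for every clearing solution $\bK$, and the outstanding debts converge to $(\bK^\downarrow)^-$.
\end{proposition}
\begin{proof}
Let $\bK^0:=-\bl$ and $\bK^{t+1}:=\Phi(\bK^t)$, so that $\bK^t\to\bK^\downarrow$. We claim that the debts outstanding after block $t$ are $(\bK^t)^-$. This holds for $t=0$. Suppose that it holds for $t$. Payments proceed in fee order and preserve proportions within a level, so the bids paid so far are $\theta_j^{K_j^t}b_{ji}$. Therefore
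\[
V_i^t=V_i^0-\bigl(\ell_i-(K_i^t)^-\bigr)+\sum_jR_{ji}(K_j^t)=K_i^{t+1}+(K_i^t)^-.
\]
After the next block, bank $i$ owes $\bigl((K_i^t)^--V_i^t\bigr)^+=(K_i^{t+1})^-$, which proves the claim. Letting $t\to\infty$ in the display gives $\bV^t\to(\bK^\downarrow)^+$, and this equals $\bK^+$ by Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave an elementary treatment of the terminal net worths in blockchain clearing, assuming that block capacity does not bind and that banks can afford their collateral. Its core is~\eqref{eq:chain}: any additional payments in a larger solution must finance themselves, so none of them can go to a miner, to a shareholder, or to a bank outside the group that makes them. Uniqueness can therefore fail, but only through gridlock in zero-fee debts. The equities, the miners' revenue and the limiting cash accounts are the same for all solutions. In particular, in this setting the utilities in the bidding problems of~\cite[Section~5]{ABF} can be evaluated at any clearing solution.

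Our argument relies on each bank's debts being paid in a fixed order. When block capacity binds, miners may depart from that order, and our results do not cover that case.

\end{document}
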